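# Compromise Solutions in Any Non-Additive Norm Approximate the Pareto Set of Linear 0/1 Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A compromise solution of a multicriteria problem minimizes the distance to the ideal point. The known routes from an FPTAS for compromise solutions to an FPTAS for the Pareto set use the $\ell^\infty$-norm, or a norm that approaches it as the accuracy increases.

We show that for 0/1 problems with linear objectives the choice of the norm is almost irrelevant. Suppose that costs of either sign are admitted, or that all feasible solutions have the same cardinality. Then an FPTAS for *two* criteria and *one* fixed norm that is not linear on the non-negative orthant, e.g. the Euclidean norm, suffices. It yields an FPTAS for compromise solutions for every fixed number of criteria and every efficiently computable norm. It also yields an FPTAS for the Pareto set for every fixed number of criteria with non-negative costs. We characterize the problems that have such a scheme.

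Unless P = NP, the statement fails for the $\ell^1$-norm, and the condition on the costs cannot be dropped in the oracle model. The converse implication holds for problems with solutions of equal cardinality and an efficiently separable description with small coefficients. In general it fails unless P = NP, even if the single-objective problem is tractable.

**Keywords:** Multicriteria Combinatorial Optimization, Compromise Solutions, Pareto Set, Approximation Schemes, Min-Max Regret

## 1 Introduction

### 1.1 Motivation

Compromise solutions, proposed by Yu [13], select a single solution of a multicriteria problem: the one closest to the vector of the individual optima. Approximate Pareto sets, in the sense of Papadimitriou and Yannakakis [12], represent all trade-offs at once. It is natural to ask when an algorithm for the first task can perform the second.

The geometry seems to demand a norm with nearly sharp corners. A Euclidean ball does not reach into the dents of the Pareto set, so most Pareto optimal solutions may fail to be Euclidean compromise solutions for any weighting of the criteria. Accordingly, earlier reductions let the parameter $p$ of the $\ell^p$-norm grow without bound.

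A reduction is not tied to the given objectives, however. We construct auxiliary objectives whose ideal point can be moved until the desired solution lies exactly where the ball touches the set of cost vectors. The slightest curvature of the ball is then enough.

### 1.2 Definitions and Notations

An instance $I$ of a *binary problem* $\mathcal P$ specifies a non-empty set $\mathcal X\subseteq\{0,1\}^n$ with $n\le |I|$. In addition, the input contains cost vectors $c_1,\dots,c_k\in\mathbb Z^n$ in binary encoding, all of which are maximized. The number $k$ is fixed. We write $cx$ for the scalar product, $e_j$ for the unit vectors and $\mathbf 1$ for the vector of ones.

**Definition 1.1 (Compromise Solution).** *The ideal point $y^*$ and the regret vector $r(x)$ of $x\in\mathcal X$ are given by*
$$y_j^*=\max_{x'\in\mathcal X}c_jx',\qquad r_j(x)=y_j^*-c_jx .$$
*For a norm on $\mathbb R^k$, the problem $\mathrm{CS}^{\mathcal P}(\|\cdot\|)$ is to minimize $\|r(x)\|$ over $\mathcal X$.*

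As in [4], approximation factors refer to this distance. Rational weights on the criteria can be absorbed into the costs. Adding a constant to an objective does not change the regrets, so we may use affine objectives.

We call $\mathcal P$ *equicardinal* if $\mathbf 1x$ is constant on each $\mathcal X$, as for spanning trees or perfect matchings. In this case adding a multiple of $\mathbf 1$ to $c_j$ does not change the regrets either, so non-negative costs are as general as arbitrary ones. Every binary problem has an equicardinal *doubled version*, with feasible set $\{(x,\mathbf 1-x):x\in\mathcal X\}$.

For non-negative costs, an *$\varepsilon$-approximate Pareto set* is a subset of $\mathcal X$ that contains, for every $x\in\mathcal X$, some $x'$ with $(1+\varepsilon)c_jx'\ge c_jx$ for all $j$. An *FPTAS for the Pareto set* computes such a set in time polynomial in the input size and $1/\varepsilon$.

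**Definition 1.2 (Near-Optimal Exact Problem).** *Given $I$, vectors $c,w\in\mathbb Z^n$ and integers $T$ and $R\ge0$, find $x\in\mathcal X$ with*
$$wx=T\qquad\text{and}\qquad cx\ge\max_{x'\in\mathcal X}cx'-R,$$
*or decide that there is none. The case $c=0$ is the* exact problem. *An algorithm is* pseudopolynomial *if its running time is polynomial in the input size, $\|w\|_1$ and $R$.*

Note that the entries of $c$ may be exponentially large.

A pseudopolynomial algorithm can also handle a fixed number of equations $w_jx=T_j$. Indeed, if $\|w_j\|_1\le W$ and $|T_j|\le W$ for all $j$, they are equivalent to their sum with multipliers $(2W+1)^{j-1}$. We use this without further mention.

### 1.3 Considered Norms

A norm on $\mathbb R^k$ is *additive* if $\|\mathbf 1\|=\sum_j\|e_j\|$, and *non-additive* otherwise. For an additive norm and $r\in[0,1]^k$,
$$\|\mathbf 1\|\le\|r\|+\|\mathbf 1-r\|\le\sum_jr_j\|e_j\|+\sum_j(1-r_j)\|e_j\|=\|\mathbf 1\|.$$
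So the additive norms are exactly those that are linear on $\mathbb R^k_{\ge0}$, and for them compromise solutions are optima of a weighted sum.

For $k\ge2$, the $\ell^p$-norm is non-additive for every $p\in(1,\infty]$. The *cornered $p$-norm* $\|r\|_\infty+\frac1p\|r\|_1$ is non-additive for every $p\in[1,\infty]$.

A norm is *computable* if it can be evaluated within a factor of $1+\varepsilon$ in time polynomial in the size of the argument and $1/\varepsilon$.

### 1.4 Earlier Work and Main Result

Büsing, Goetzmann and Matuschke [4, Theorem 3.3] derive an FPTAS for the Pareto set from an FPTAS for compromise solutions with the same number of criteria. With $M$ a bound on the objective values, they require
$$p>\frac{M\log k}{\varepsilon\log(1+1/M)}\quad\text{for the $\ell^p$-norm},\qquad p>\frac{kM^2}{\varepsilon}\quad\text{for the cornered norm}.$$
Their proof calls the scheme with an accuracy of order $\varepsilon/M$, so the running time it gives is polynomial in $M$ rather than in $\log M$. They ask whether compromise solutions are strictly harder to approximate than the Pareto set.

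In later work with Stiller [5, Theorem 3.1], they obtain an equivalence for arbitrary discrete minimization problems, with the ideal point's own norm added to the distance. This makes the objective easier to approximate. The reduction uses the $\ell^\infty$-norm or a family of algorithms for all $p$, again with the same number of criteria, and not all of the results extend to maximization.

For a fixed norm, Glaßer et al. [7] obtain constant-factor approximations of the Pareto set of minimization problems. Helfrich et al. [9] determine the quality that norm-based scalarizations of a given instance can guarantee. In particular, the usual ones give no guarantee for maximization. Our reduction avoids these limits because it changes the costs.

For the $\ell^\infty$-norm, compromise solutions are min-max regret solutions. Aissi, Bazgan and Vanderpooten [1] give a sufficient condition for an FPTAS in this case, which [4] extends to the cornered norm.

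**Theorem 1.3.** *For a binary problem $\mathcal P$, the following are equivalent.*

(i) *For some $k$ and some non-additive norm on $\mathbb R^k$, there is an FPTAS for $\mathrm{CS}^{\mathcal P}(\|\cdot\|)$.*

(ii) *The near-optimal exact problem of $\mathcal P$ has a pseudopolynomial algorithm.*

(iii) *For every $k$ and every computable norm on $\mathbb R^k$, there is an FPTAS for $\mathrm{CS}^{\mathcal P}(\|\cdot\|)$.*

*If they hold, then for every $k$ there is an FPTAS for the Pareto set of $\mathcal P$ with $k$ non-negative cost vectors. If $\mathcal P$ is equicardinal, the scheme in (i) only has to accept non-negative costs.*

Thus the bounds on $p$ above are replaced by $p>1$ and $p\ge1$, respectively, and two criteria suffice. Unlike the statements in [4, 5], the theorem is restricted to linear objectives on 0/1 vectors. It also needs costs of either sign unless $\mathcal P$ is equicardinal.

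Two precedents for (ii) should be mentioned. Minimizing the distance to a *freely chosen* point solves exact problems, as observed by Berstein and Onn [3]. Our difficulty is that the ideal point is dictated by the instance. Berstein et al. [2] balance unary objectives among the optima of a binary-encoded one, which corresponds to $R=0$.

**Structure of the paper.** In Section 2 we prove that (i) implies (ii). In Section 3 we derive (iii) and the FPTAS for the Pareto set. As (iii) trivially implies (i), this proves Theorem 1.3. In 4.1 we give a class of problems for which the converse holds. In 4.2 we show that additive norms must be excluded and that compromise solutions can be strictly harder. In 4.3 we treat the condition on the costs.

## 2 How Little Is Needed of the Norm

We first show that, after weighting, every non-additive norm grows quadratically around some point of a line.

**Lemma 2.1.** *Let $\|\cdot\|$ be a non-additive norm on $\mathbb R^2$. There are reals $\lambda_1,\lambda_2,\kappa>0$ and $\tau\in(0,1)$ such that $N(r):=\|(\lambda_1r_1,\lambda_2r_2)\|$ satisfies*
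$$N(\tau,1-\tau)=1,\qquad N(s,1-s)\ge1+\kappa(s-\tau)^2\quad\text{for all }s\in[0,1].$$

*Proof.* Let $N_0(r):=\|(r_1/\|e_1\|,\,r_2/\|e_2\|)\|$. Then $N_0(e_1)=N_0(e_2)=1$. Since $N_0$ is not linear on $\mathbb R^2_{\ge0}$, we have $N_0(1,1)<2$. Choose $q\in(1,2]$ with $N_0(1,1)<2^{1/q}$.

Let $b$ minimize $N_0$ on $\{b\ge0:\|b\|_q=1\}$, and let $m:=N_0(b)$. Then $m<1$, so both coordinates of $b$ are positive. Moreover $N_0(r)\ge m\|r\|_q$ for all $r\ge0$. Set
$$\tau:=b_1^q,\qquad\lambda_j:=\frac{b_j^{1-q}}{m\|e_j\|}.$$
Then $N(\tau,1-\tau)=N_0(b)/m=1$, and
$$N(s,1-s)^q\ge\psi(s):=\tau^{1-q}s^q+(1-\tau)^{1-q}(1-s)^q .$$
We have $\psi(\tau)=1$, $\psi'(\tau)=0$ and $\psi''\ge2(q-1)$ on $(0,1)$. Hence $\psi(s)\ge1+(q-1)(s-\tau)^2$. As $(1+a)^{1/q}\ge\sqrt{1+a}\ge1+a/3$ for $a\in[0,1]$, we can take $\kappa=(q-1)/3$. $\square$

**Theorem 2.2.** *If there is an FPTAS for $\mathrm{CS}^{\mathcal P}(\|\cdot\|)$ for some non-additive norm, then the near-optimal exact problem of $\mathcal P$ has a pseudopolynomial algorithm.*

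*Proof.* We first reduce to two criteria. By non-additivity there is an $l\ge 2$ such that $u:=e_1+\dots+e_{l-1}$ satisfies $\|u+e_l\|<\|u\|+\|e_l\|$. Then $(s,t)\mapsto\|su+te_l\|$ is a non-additive norm on $\mathbb R^2$. We get an FPTAS for it by using $l-1$ copies of the first objective, one copy of the second, and zero objectives otherwise. So assume $k=2$.

Take $\lambda,\kappa,\tau$ and $N$ from Lemma 2.1, and fix an integer
$$A\ge\max\{1/\tau,\ 1/(1-\tau),\ 1/\kappa,\ \lambda_1,\ \lambda_2,\ \|e_1\|,\ \|e_2\|\}.$$
In particular $A\ge2$. This constant is all that the algorithm needs to know about the norm. For an input $(I,c,w,T,R)$ set
$$W:=1+\|w\|_1,\quad L:=48A^2W(R+1),\quad K:=2ALW,\quad G:=40A^2K,\quad\eta:=\frac1{20K}.$$

For the cost pair $(c,c)$ the optimal distance is zero, so the FPTAS returns a maximizer $x^0$ of $c$. For $i\in[n]$ and $z\in\mathbb R$ define
$$\rho(x):=cx^0-cx,\qquad d(x):=1-|x_i-x_i^0|,$$
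$$\sigma(x):=\rho(x)+(R+1)\,d(x),\qquad h(x):=L(wx-T)+z\,d(x).$$
These functions are affine on $\{0,1\}^n$, and $\sigma$ takes non-negative integer values on $\mathcal X$. Our auxiliary objectives are
$$f_1^{i,z}:=-\sigma-h,\qquad f_2^{i,z}:=-\sigma+h .$$
The solutions with $d(x)=1$ act as decoys. The parameter $z$ uses them to move the ideal point, and the penalty in $\sigma$ keeps them from being returned.

---
**Algorithm 1:** Near-optimal exact solutions from compromise solutions

1. Compute $x^0$. If $wx^0=T$, return $x^0$.
2. For all $i\in[n]$, all $\tilde z\in\frac1G\mathbb Z\cap[-K,K]$ and all $\tilde\lambda_1,\tilde\lambda_2\in\frac1G\mathbb Z\cap[0,A]$:
   - Call the FPTAS with accuracy $\eta$ on the integral objectives $G^2\tilde\lambda_jf_j^{i,\tilde z}$, $j=1,2$.
   - If its output $x$ satisfies $wx=T$ and $\rho(x)\le R$, return $x$.
3. Report that there is no solution.
---

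The running time is pseudopolynomial, and every returned solution is valid. Suppose that a solution $\hat x$ exists and that the algorithm does not stop in line 1. Then $\hat x\ne x^0$. Fix $i$ with $\hat x_i\neq x_i^0$, so that
$$d(\hat x)=0,\qquad h(\hat x)=0,\qquad\sigma(\hat x)\le R,\qquad d(x^0)=1 .$$
Also $|wx-T|=|wx-w\hat x|\le W$ for all $x\in\mathcal X$. We show that one of the calls succeeds.

For real $z$, let $r(x)$ be the regret vector w.r.t. $f_1^{i,z},f_2^{i,z}$, and put
$$S(x):=r_1(x)+r_2(x),\qquad\Phi(x):=(1-\tau)r_1(x)-\tau r_2(x),\qquad v(x):=N(r(x)).$$
Applying Lemma 2.1 with $s=r_1(x)/S(x)$ gives
$$v(x)\ge S(x),\qquad\kappa\,\Phi(x)^2\le S(x)\bigl(v(x)-S(x)\bigr),\tag{2.1}$$
and $v(x)=S(x)$ whenever $\Phi(x)=0$. All of this is trivially true if $S(x)=0$.

*Step 1: Moving the ideal point.* Let $B:=LW+R+1$. Then $B\le2LW=K/A$.

For $z=K$ we have $f_1^{i,z}\le LW$ on $\mathcal X$, hence $r_1(\hat x)\le B$. Moreover
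$$r_2(\hat x)\ge f_2^{i,z}(x^0)-f_2^{i,z}(\hat x)\ge K-B.$$
Therefore $\Phi(\hat x)\le B-\tau K\le0$. Symmetrically, for $z=-K$ we get $\Phi(\hat x)\ge(1-\tau)K-B\ge0$.

The regrets are continuous in $z$, so there is a $z\in[-K,K]$ with $\Phi(\hat x)=0$. We fix this $z$. Since $f_j^{i,z}\le LW+K$ on $\mathcal X$ and $f_j^{i,z}(\hat x)\ge-R$,
$$v(\hat x)=S(\hat x)\le2(LW+K+R)\le3K.\tag{2.2}$$

*Step 2: Every $x\in\mathcal X$ with $v(x)\le v(\hat x)+1$ is a solution.* Let $\delta:=\sigma(x)-\sigma(\hat x)$, an integer that is at least $-R$. By the definition of the objectives,
$$S(x)=S(\hat x)+2\delta,\qquad\Phi(x)=(1-2\tau)\delta+h(x).\tag{2.3}$$
From $S(x)\le v(x)\le S(\hat x)+1$ we get $\delta\le0$. Hence $\sigma(x)\le R$, which means $d(x)=0$ and $\rho(x)\le R$.

Further, $S(x)\le3K$ and $v(x)-S(x)\le1-2\delta\le2R+1$. Now (2.1) yields
$$\Phi(x)^2\le3AK(2R+1)\le12A^2W(R+1)L=L^2/4 .$$
By (2.3) it follows that $L\,|wx-T|=|h(x)|\le L/2+R<L$. Thus $wx=T$.

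*Step 3: Rounding the parameters.* Consider a call in which $\tilde z,\tilde\lambda_1,\tilde\lambda_2$ are within $1/G$ of $z,\lambda_1,\lambda_2$. Let $\tilde r$ be the regret vector w.r.t. $f_1^{i,\tilde z},f_2^{i,\tilde z}$. Up to the factor $G^2$, this call approximately minimizes
$$\tilde v(x):=\|(\tilde\lambda_1\tilde r_1(x),\tilde\lambda_2\tilde r_2(x))\|.$$
The values of $f_j^{i,\tilde z}-f_j^{i,z}$ lie in an interval of length $1/G$, so $|\tilde r_j(x)-r_j(x)|\le1/G$. Hence $|\tilde\lambda_j\tilde r_j(x)-\lambda_jr_j(x)|\le(A+r_j(x))/G$, and for all $x\in\mathcal X$
$$|\tilde v(x)-v(x)|\le\frac{A(2A+S(x))}{G}\le\eta\,(1+v(x)).$$
The output $x$ of the call therefore satisfies
$$(1-\eta)(1+v(x))\le1+\tilde v(x)\le(1+\eta)(1+\tilde v(\hat x))\le(1+\eta)^2(1+v(\hat x)).$$
Since $(1+\eta)^2\le(1-\eta)(1+5\eta)$, we conclude with (2.2) that
$$v(x)\le v(\hat x)+5\eta(1+3K)\le v(\hat x)+1.$$
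By Step 2, $x$ is a solution. $\square$

**Remark.** For the $\ell^p$-norms and the cornered norms, Lemma 2.1 holds with $\tau=\frac12$ and $\lambda_1=\lambda_2=1/\|(\frac12,\frac12)\|\le2$. For the cornered norms one can take $\kappa=1$. For the $\ell^p$-norms one can take $\kappa=(\min\{p,2\}-1)/3$, by the estimate for $\psi$ and, if $p>2$, the power mean inequality.

As the two weights are equal, the loop over $\tilde\lambda$ can be omitted. The value $z$ does not depend on $p$, and the running time is polynomial in $A$. So $p$ may even vary from call to call, provided that $1/(p-1)$ is polynomially bounded in the $\ell^p$ case. This includes the parameters used in [4].

## 3 Approximation of the Pareto Set and of All Other Norms

We now use the near-optimal exact problem as a subroutine. The scaling in the next proof follows [1] and [4, Section 4.2]. The scaled costs can still be exponentially large, and we deal with this by passing to residues.

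**Theorem 3.1.** *If the near-optimal exact problem of $\mathcal P$ has a pseudopolynomial algorithm, then there is an FPTAS for $\mathrm{CS}^{\mathcal P}(\|\cdot\|)$ for every $k$ and every computable norm on $\mathbb R^k$.*

*Proof.* With $w=0$ and $T=R=0$ the algorithm maximizes any linear objective in polynomial time. In particular we can compute ideal points.

Fix $\alpha,\beta>0$ with $\alpha\|r\|_1\le\|r\|\le\beta\|r\|_1$ for all $r$, and an integer $\gamma\ge\beta/\alpha$. Compute $D:=\min_x\|r(x)\|_1$ by maximizing $\sum_jc_j$. If $D=0$, the maximizer is optimal. Otherwise let $x^*$ be a compromise solution, with value OPT. Then $\alpha D\le\mathrm{OPT}\le\beta D$, and so $\|r(x^*)\|_1\le\gamma D$.

Set $\theta:=\varepsilon D/(2\gamma kn)$ and $\bar c_j:=\lfloor c_j/\theta\rfloor$, rounded componentwise. Let $\bar r$ be the regret vector for these costs. Since $(c_j/\theta-\bar c_j)x\in[0,n]$ for all $x$,
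$$|\bar r_j(x)-r_j(x)/\theta|\le n.\tag{3.1}$$
Hence $\|\bar r(x^*)\|_1\le R_0:=\lceil2\gamma^2kn/\varepsilon\rceil+kn$.

Let $c:=\sum_j\bar c_j$ and $\bar D:=\min_x\|\bar r(x)\|_1$. Then $\|\bar r(x)\|_1=\bar D+\max_{x'}cx'-cx$. So with $R:=R_0-\bar D\ge0$, the condition $cx\ge\max_{x'}cx'-R$ says precisely that $\|\bar r(x)\|_1\le R_0$.

Let $w_j\in\{0,\dots,R_0\}^n$ be the vector of residues of $\bar c_j$ modulo $R_0+1$. For every tuple $(T_1,\dots,T_k)\in\{0,\dots,nR_0\}^k$, search for an $x$ with $w_jx=T_j$ for all $j$ and $\|\bar r(x)\|_1\le R_0$. This takes time polynomial in the input size and $1/\varepsilon$.

For the tuple of $x^*$ we find some $x$. The numbers $\bar r_j(x)$ and $\bar r_j(x^*)$ are congruent modulo $R_0+1$ and both lie in $[0,R_0]$, so they are equal. By (3.1),
$$\|r(x)\|\le\mathrm{OPT}+2\beta kn\theta\le\mathrm{OPT}+\varepsilon\alpha D\le(1+\varepsilon)\,\mathrm{OPT}.$$
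We return the best solution found, evaluating the norm within a factor of $1+\varepsilon$. Rescaling $\varepsilon$ gives an FPTAS. $\square$

The remaining step is due to Papadimitriou and Yannakakis. They show that an FPTAS for the Pareto set exists if the following GAP problem can be solved in time polynomial in the input size and $1/\varepsilon$: given $y\in\mathbb Q^k$ and $\varepsilon>0$, find $x\in\mathcal X$ with $c_jx\ge y_j$ for all $j$, or decide that no $x\in\mathcal X$ has $c_jx\ge(1+\varepsilon)y_j$ for all $j$. We include their rounding argument for completeness.

**Theorem 3.2 ([12]).** *If the exact problem of $\mathcal P$ has a pseudopolynomial algorithm, then for every $k$ there is an FPTAS for the Pareto set with $k$ non-negative cost vectors.*

*Proof.* Criteria with $y_j\le0$ can be ignored. Let $t:=\lceil n/\varepsilon\rceil$ and $w_{ji}:=\min\{\lfloor tc_{ji}/y_j\rfloor,t\}$.

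If $w_jx\ge t$, then $c_jx\ge y_j$. If $c_jx\ge(1+\varepsilon)y_j$, then either $x$ contains an element with $w_{ji}=t$, or $w_jx\ge(1+\varepsilon)t-n$. In both cases $w_jx\ge t$. So GAP is solved by trying all values in $\{t,\dots,nt\}$ for each $w_jx$. $\square$

Theorems 2.2, 3.1 and 3.2, together with the observation on equicardinal problems in Section 1.2, prove Theorem 1.3.

## 4 The Converse and the Assumptions – Positive and Negative Results

### 4.1 From the Pareto Set to Compromise Solutions

We say that $\mathcal P$ has a *small description* if two conditions hold for every instance:

- $\operatorname{conv}(\mathcal X)$ is defined by inequalities $ax\le b$ whose coefficients and right-hand sides are integers of absolute value at most $\Delta$, where $\Delta$ is a polynomial in $|I|$.
- For any rational point outside $\operatorname{conv}(\mathcal X)$, a violated inequality of this system can be found in polynomial time.

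**Theorem 4.1.** *Let $\mathcal P$ have a small description. Then the statements of Theorem 1.3 hold if and only if the exact problem has a pseudopolynomial algorithm. If $\mathcal P$ is also equicardinal, they hold if and only if there is an FPTAS for the Pareto set with two non-negative cost vectors.*

*Proof.* Both conditions are necessary by Theorem 1.3. Suppose that the exact problem has a pseudopolynomial algorithm, and let $(c,w,T,R)$ be given.

By [8, Lemma 6.5.15], we can compute in polynomial time a basic optimal dual solution of $\max\{cx:x\in\operatorname{conv}(\mathcal X)\}$ that uses only inequalities returned by the separation algorithm. It consists of at most $n$ inequalities $a_lx\le b_l$ and rational multipliers $\pi_l\ge0$ such that
$$\rho(x):=\max_{x'}cx'-cx=\sum_l\pi_ls_l(x),\qquad s_l(x):=b_l-a_lx .$$
On $\mathcal X$, each slack $s_l(x)$ is an integer in $[0,(n+1)\Delta]$. Set
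$$Q:=n(n+1)\Delta+1,\qquad\bar\pi_l:=\min\{\lfloor Q\pi_l\rfloor,\,Q(R+1)\},\qquad\bar\rho:=\sum_l\bar\pi_ls_l .$$

If $\rho(x)\le R$, then $\bar\rho(x)\le QR$. Conversely, if $\bar\rho(x)\le QR$, then $s_l(x)=0$ whenever $\bar\pi_l=Q(R+1)$. Hence
$$Q\rho(x)\le\bar\rho(x)+\sum_ls_l(x)<Q(R+1),$$
and $\rho(x)\le R$ by integrality.

The affine function $\bar\rho$ has integer coefficients bounded by a polynomial in $|I|$ and $R$. So we can solve the system $wx=T$, $\bar\rho(x)=T'$ for each $T'\in\{0,\dots,QR\}$. This proves (ii).

Now let $\mathcal P$ be equicardinal with an FPTAS for the bicriteria Pareto set. Given $w$, let $W:=\|w\|_\infty$, $c_1:=W\mathbf 1+w$ and $c_2:=W\mathbf 1-w$. All objective values are integers in $[0,2nW]$, and $c_1x+c_2x$ is constant on $\mathcal X$. For $\varepsilon=1/(2nW+1)$, an $\varepsilon$-approximate Pareto set therefore attains every value of $wx$. This solves the exact problem. $\square$

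Perfect matchings have a small description [6, 11]. Their exact problem reduces to Exact Matching, which asks for a perfect matching with a prescribed number of red edges. To see this, shift the weights to be positive, and replace an edge of weight $w_e$ by an alternating red-blue path with $2w_e-1$ edges that starts with a red one.

Exact Matching has a randomized polynomial algorithm with one-sided error [10]. By repetition, all of our polynomially many calls succeed with high probability.

**Corollary 4.2.** *For perfect matchings in general graphs, every fixed $k$ and every computable norm, there is a randomized FPTAS for compromise solutions. For any non-additive computable norm, a deterministic FPTAS exists if and only if Exact Matching is in P.*

### 4.2 Additive Norms, and Why Compromise Solutions Are Strictly Harder

For a graph $(V,E)$, let
$$\mathcal F:=\{x\in\{0,1\}^{V\cup E}:x_e\le x_v\text{ whenever }v\in e\}.$$
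The constraint matrix is totally unimodular. So $\mathcal F$ has a small description, and linear objectives can be optimized over it in polynomial time.

Its exact problem is NP-hard for polynomially bounded weights. Give weight $|E|+1$ to the vertices and weight $1$ to the edges. If $\binom q2\le|E|$, the value $(|E|+1)q+\binom q2$ is attained if and only if the graph has a clique of size $q$.

**Proposition 4.3.** *There is an equicardinal binary problem that has an FPTAS for compromise solutions for every computable additive norm, but, unless P = NP, no FPTAS for the Pareto set with two non-negative cost vectors.*

*Proof.* Take the doubled version of $\mathcal F$. For an additive norm, $\|r(x)\|=\sum_j\|e_j\|\,r_j(x)$. So it suffices to optimize a weighted sum, with the numbers $\|e_j\|$ replaced by rational approximations. By Theorem 4.1, an FPTAS for the Pareto set would give a pseudopolynomial algorithm for the exact problem. $\square$

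We turn to the question of [4]. If the single-objective problem is NP-hard, the distance to the ideal point is inapproximable for a trivial reason, as noted in [5]. The next theorem separates the two tasks without this effect. Its proof uses the exchange argument behind fooling sets in communication complexity.

**Theorem 4.4.** *There is an equicardinal binary problem with the following properties.*

(a) *The single-objective problem is solvable in polynomial time.*

(b) *For every $k$, there is an FPTAS for the Pareto set with $k$ non-negative cost vectors.*

(c) *Unless P = NP, there is no FPTAS for compromise solutions for any non-additive norm.*

*Proof.* Let $\mathcal F\subseteq\{0,1\}^m$ be as above, and write $\langle u\rangle:=\sum_i2^{i-1}u_i$. Define
$$\mathcal X:=\mathcal X_<\cup\{(u,u):u\in\mathcal F\},\qquad\mathcal X_<:=\{(u,v)\in\{0,1\}^{2m}:\langle u\rangle<\langle v\rangle\}.$$
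We show that linear optimization over $\mathcal X$ is polynomial, that its exact problem is pseudopolynomial, and that its near-optimal exact problem is not unless P = NP. These three properties carry over to the doubled version. The claims then follow from Theorems 3.2 and 2.2.

*Linear optimization.* The second part of $\mathcal X$ is handled by optimizing over $\mathcal F$. For $\mathcal X_<$, enumerate the most significant position in which $u$ and $v$ differ. All other positions can then be optimized independently.

*Exact problem.* Consider an equation $w'u+w''v=T$. We first search $\mathcal X_<$ by dynamic programming over the positions, storing the partial sum and the result of the comparison so far.

Suppose that this finds nothing. Then for every integer $s$ there is at most one $u\in\{0,1\}^m$ with $w'u=s$ and $w''u=T-s$. Indeed, two such vectors with $\langle u\rangle<\langle\bar u\rangle$ would give the solution $(u,\bar u)\in\mathcal X_<$. For each $s$ with $|s|\le\|w'\|_1$, we find this unique candidate by dynamic programming, if it exists, and test whether it lies in $\mathcal F$.

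*Near-optimal exact problem.* The maximizers of the linear objective $\langle u\rangle-\langle v\rangle$ over $\mathcal X$ are exactly the points $(u,u)$ with $u\in\mathcal F$. So the case $R=0$ contains the exact problem of $\mathcal F$. $\square$

### 4.3 Non-Negative Costs and Solutions of Different Cardinalities

Finally we show that the condition on the costs cannot be dropped by any deterministic reduction that uses the compromise algorithm as a black box. We identify 0/1 vectors with sets.

Let $k\ge2$ and $t\ge3$. Let $U$ and $V$ be disjoint sets of size $4kt$, so that $n=8kt$, and let
$$\mathcal X_0:=\{S\subseteq U\cup V:|S\cap U|<t\text{ or }|S\cap V|<t\}.$$
For a set $H$ with exactly $t$ elements in each of $U$ and $V$, let $\mathcal X_H:=\mathcal X_0\cup\{H\}$.

**Proposition 4.5.** *Let $1\le p\le(t-1)/2$, and let $c_1,\dots,c_k$ be non-negative. For all but a $2^{1-t}$-fraction of the sets $H$, every $\ell^p$-compromise solution of $\mathcal X_0$ is also one of $\mathcal X_H$.*

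*Proof.* Call an element of $U$ *heavy* if, for some $j$, it is among the $2t$ elements of $U$ with the largest cost $c_j$, with ties broken in a fixed way. Define the same for $V$. At most half of each side is heavy. So all but a $2^{1-t}$-fraction of the sets $H$ contain elements $a\in U$ and $b\in V$ that are not heavy. For such an $H$, consider
$$S_1:=(H\cup V)\setminus\{a\},\qquad S_2:=(H\cup U)\setminus\{b\}.$$
Both sets belong to $\mathcal X_0$.

Fix $j$, and put $\alpha:=c_j(U\setminus H)$ and $\beta:=c_j(V\setminus H)$. At least $t$ elements of $U\setminus H$ cost as much as $a$ or more, so $c_j(a)\le\alpha/t$. Likewise $c_j(b)\le\beta/t$. By symmetry assume $\alpha\ge\beta$, and let $g:=(1-1/t)\alpha$. Then
$$c_j(S_2)\ge c_j(H)+g,\qquad c_j(S_1)\ge c_j(H)-\frac g{t-1}.$$
In particular, $H$ does not change the ideal point. With $r:=r_j(H)$ we have $0\le g\le r$, and
$$r_j(S_1)^p+r_j(S_2)^p\le\Bigl(r+\frac g{t-1}\Bigr)^p+(r-g)^p\le2r^p .$$
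The last inequality holds because the middle term is convex in $g$, equals $2r^p$ for $g=0$, and is at most $e^{1/2}r^p$ for $g=r$. Summing over $j$ shows that $S_1$ or $S_2$ is at least as close to the ideal point as $H$. $\square$

For the criteria $|S\cap U|$ and $|S\cap V|$, every $(1/t)$-approximate Pareto set of $\mathcal X_H$ contains $H$. Consider a deterministic algorithm that learns about the instance only through compromise solutions as in Proposition 4.5, and answer all its calls according to $\mathcal X_0$. If it makes at most $2^{t-2}$ calls, these answers are correct for at least half of all sets $H$. So it cannot identify $H$.

**Conclusion.** If only non-negative costs are admitted and the cardinalities vary, a deterministic black-box reduction with a fixed number of criteria needs $p=\Omega(n)$, even when the compromise solutions are computed exactly.

## 5 Conclusion and Open Questions

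For linear 0/1 problems with costs of either sign, or with solutions of equal cardinality, the existence of an FPTAS for compromise solutions is a property of the feasible sets alone. It is the same for all computable non-additive norms and all fixed $k\ge2$, and it implies an FPTAS for the Pareto set with non-negative costs. The converse holds for equicardinal problems with a small description and, unless P = NP, fails in general.

Our decoys rely on the fact that every coordinate of a 0/1 vector is at one of its bounds. It is open whether Theorem 1.3 extends to general integer variables, for instance to integral flows. We have also made no attempt to optimize the number of calls in Algorithm 1, and it would be interesting to know whether logarithmically many suffice for each coordinate.

## References

[1] H. Aissi, C. Bazgan, and D. Vanderpooten. General approximation schemes for min-max (regret) versions of some (pseudo-)polynomial problems. *Discrete Optimization*, 7:136–148, 2010.

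[2] Y. Berstein, J. Lee, S. Onn, and R. Weismantel. Nonlinear optimization for matroid intersection and extensions. arXiv:0807.3907, 2008.

[3] Y. Berstein and S. Onn. Nonlinear bipartite matching. *Discrete Optimization*, 5:53–65, 2008.

[4] C. Büsing, K.-S. Goetzmann, and J. Matuschke. Compromise solutions in multicriteria combinatorial optimization. Preprint, November 2011.

[5] C. Büsing, K.-S. Goetzmann, J. Matuschke, and S. Stiller. Reference point methods and approximation in multicriteria optimization. arXiv:1207.3165, 2012. Journal version in *European Journal of Operational Research*, 260:829–840, 2017.

[6] J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *Journal of Research of the National Bureau of Standards*, 69B:125–130, 1965.

[7] C. Glaßer, C. Reitwießner, H. Schmitz, and M. Witek. Hardness and approximability in multi-objective optimization. ECCC Report TR10-031, 2010.

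[8] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[9] S. Helfrich, A. Herzel, S. Ruzika, and C. Thielen. Using scalarizations for the approximation of multiobjective optimization problems: towards a general theory. arXiv:2305.15173, 2023.

[10] K. Mulmuley, U. V. Vazirani, and V. V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 7:105–113, 1987.

[11] M. W. Padberg and M. R. Rao. Odd minimum cut-sets and $b$-matchings. *Mathematics of Operations Research*, 7:67–80, 1982.

[12] C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. In *Proceedings of the 41st Symposium on Foundations of Computer Science*, pages 86–92, 2000.

[13] P. L. Yu. A class of solutions for group decision problems. *Management Science*, 19:936–946, 1973.
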